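# Federated Bandits with Adversarial Actions: The Regret–Communication Trade-off for General Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ clients that cooperate through a server on a contextual bandit problem. Each of $T$ rounds offers $K$ actions chosen by an oblivious adversary. The mean reward lies in an arbitrary class $\mathcal G$, which need not be linear or have a finite cover. We show that the sequential fat-shattering dimension $D_\alpha$ of $\mathcal G$ governs how much the clients must communicate. At every scale $\alpha$, our algorithm FedBold has regret $\tilde O(\sqrt K(\alpha T+\sqrt{D_\alpha T}))$ and uses $\tilde O(MD_\alpha)$ client–server exchanges. We prove a matching lower bound for each star-shaped class when actions of known value may be offered. For fixed $K$, this determines the regret–communication trade-off class by class, up to logarithmic factors. The algorithm assigns the clients random, heavy-tailed exploration rates, and clients that explore more also report more often. Two of its assumptions are necessary. If the server cannot contact idle clients, or if the adversary reacts to past actions, then a class of dimension one requires communication polynomial in $T$ for any gain from cooperation beyond logarithmic factors.

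## 1 Introduction

A federated bandit system should perform like a single learner that sees all the data, while its clients rarely communicate. For linear rewards in $\mathbb R^d$ this is possible even with adversarial actions. Fan et al. (2023) obtain the centralized regret $\tilde O(\sqrt{dT})$ for finite action sets, with communication at most logarithmic in $T$. Practical reward models are seldom linear and low-dimensional. We therefore ask: *given a reward class and a communication budget, what is the best possible regret?*

Three obstacles arise. First, linear algorithms communicate when the determinant of a Gram matrix has grown. This works because adversarial actions can be novel only a few times. In general there is no such limit. Even a class of functions with one spike allows every new action to be novel.

Second, a client cannot tell from its own data whether the shared model has become wrong. The evidence against the model may be spread so thinly that no client finds it significant, although its sum is overwhelming. A rule that updates the model rarely is therefore not enough: the clients must also detect, with few messages, when an update is due.

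Third, a class can be learnable without having a finite cover. The usual finite substitutes are built from the whole sequence of actions, and no party in a federated system sees that sequence as it unfolds.

**Table 1.** Comparison with related works, omitting logarithmic factors.

| System | Reward class | Actions | Result | Regret | Communication |
|---|---|---|---|---|---|
| Single player | finite | adversarial | Foster and Rakhlin (2020) | $\sqrt{KT\log\lvert\mathcal G\rvert}$ | N/A |
| Synchronous | linear | adversarial | Wang et al. (2020) | $d\sqrt T$ | $dM^{3/2}$ |
| Synchronous | linear | adversarial | Fan et al. (2023) | $\sqrt{dT}$ | $d^{3/2}M^{3/2}$ |
| Client-initiated | linear | adversarial | Fan et al. (2023) | $\sqrt{dT}$ | $dM^2$ |
| Scheduled epochs | finite | i.i.d. | Shi et al. (2024) | $\sqrt{KT\log\lvert\mathcal G\rvert}$ | $\log T$ calls to a federated solver |
| Either side initiates | **any** | adversarial | **Theorem 1** | $\sqrt K(\alpha T+\sqrt{D_\alpha T})$ | $MD_\alpha$ |

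**Main contributions.**

- We give FedBold, which overcomes these obstacles for every class of finite sequential fat-shattering dimension and every order of client arrivals (Theorem 1).
- We prove a lower bound for each star-shaped class with reference actions (Theorem 2), and so characterize the trade-off (Theorem 3). For fixed $K$ and up to logarithms, average regret $\alpha$ is attainable in exactly two situations. Either each client alone has $D_\alpha/\alpha^2$ rounds, or the system has that many rounds and each client has $D_\alpha$ exchanges.
- We show that communication must grow from logarithmic to polynomial in $T$ if only clients can initiate it, or if the adversary is adaptive (Theorem 4).

The results are information-theoretic. We count exchanges, as Fan et al. (2023) do, and do not bound message length or running time.

## 2 Related Works

Federated linear bandits have been studied with synchronization led by the server (Wang et al., 2020), with downloads triggered by the server (Li and Wang, 2022a), and with exchanges initiated only by clients (He et al., 2022). Fan et al. (2023) bring SupLinUCB (Chu et al., 2011) to the federated setting. Amani et al. (2023) give nearly matching communication bounds for stochastic contexts. For a single player, Jin (2026) shows that adaptive action sets cost a factor $K^{1/4}$ in regret when $K\le d$ and $T\ge d^2$.

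Extensions to generalized linear, kernel and neural models (Li and Wang, 2022b; Li et al., 2022; Dai et al., 2023) retain a feature map and a determinant-type criterion. Low-switching algorithms for general classes use eluder-type conditions (Xiong et al., 2023). The closest work for arbitrary classes is FedIGW (Shi et al., 2024). It assumes stochastic contexts, which permit a fixed update schedule.

We build on several known ideas:

- Inverse gap weighting is due to Abe and Long (1999) and was extended to general classes by Foster and Rakhlin (2020).
- Prediction by dimension, and the resulting experts, come from Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015). Our stable cells adapt the irreducible classes of Ghazi et al. (2021) and Golowich (2021).
- The exponential moment analysis of tempered weights is in the style of Zhang (2006).
- The random exploration rates are a form of precision sampling (Andoni et al., 2011), and the reporting rule resembles distributed counting (Cormode et al., 2008). Unequal exploration rates also appear as a heuristic in distributed reinforcement learning (Horgan et al., 2018).

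## 3 System Model and Preliminaries

### 3.1 Problem Formulation

Let $\mathcal Z$ be a set of *items*, such as feature vectors or context–action pairs. A class $\mathcal G$ of functions $\mathcal Z\to[0,1]$ is known, and $g^*\in\mathcal G$ is unknown. In round $t\in[T]$, one client $i_t\in[M]$ privately sees a menu $(z_{t,1},\dots,z_{t,K})$, where $K\ge2$. It chooses $a_t$, plays $z_t=z_{t,a_t}$, and privately observes
$$r_t=g^*(z_t)+\xi_{t,a_t}.$$
Each $\xi_{t,a}$ is centered and 1-sub-Gaussian. The noise vectors are independent across rounds and independent of the protocol's randomness. The adversary is *oblivious*: arrivals and menus are fixed in advance, and may depend on $g^*$.

An *exchange* is one contact between one client and the server, with a message in each direction. Either side may open it, and it takes no time. A broadcast thus costs $M$ exchanges. The communication cost $C_T$ is the expected number of exchanges, and the regret is
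$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a g^*(z_{t,a})-g^*(z_t)\Big).$$
Our algorithm needs neither a global clock nor shared randomness. Our lower bounds allow both.

### 3.2 Preliminaries

**Sequential fat-shattering dimension.** Fix $\alpha>0$. Consider a complete binary tree whose internal nodes $v$ carry an item $z_v$ and a number $s_v$. A class $V\subseteq\mathcal G$ *shatters* the tree if each root-to-leaf path has some $g\in V$ with $g(z_v)\ge s_v+\alpha$ at its right turns and $g(z_v)\le s_v-\alpha$ at its left turns. Let $\dim V$ be the supremum of the depths of shattered trees, with $\dim\emptyset=-1$. Write $D_\alpha=\dim\mathcal G$. This is the dimension of Rakhlin et al. (2015), up to a factor two in scale.

**Examples.** Functions assigned to different leaves are $2\alpha$ apart in the supremum norm, so $D_\alpha$ is at most the binary logarithm of a packing number. After rescaling rewards to $[0,1]$, standard estimates give the following for small $\alpha$.

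| Class | $D_\alpha$ |
|---|---|
| Finite | at most $\log_2\lvert\mathcal G\rvert$ |
| Linear, unit ball of $\mathbb R^d$ | $O(d\log(1/\alpha))$ |
| $s$-sparse linear | $O(s\log(d/\alpha))$ |
| Lipschitz on $[0,1]^p$, $p$ fixed | $\Theta(\alpha^{-p})$ |
| Linear, unit ball of an infinite-dimensional Hilbert space | $\Theta(\alpha^{-2})$ |

The last class has no finite cover at small scales.

## 4 The FedBold Framework

Fix $\alpha$ and suppose that $D=D_\alpha\in[1,T]$. The parameters are
$$\delta=(10KMT)^{-3},\qquad \lambda=\ln\frac1\delta,\qquad \kappa=\delta^3,\qquad \epsilon^2=\alpha^2+\frac DT,$$
$$\eta=\frac{D}{4T\epsilon^2},\qquad \Delta=\epsilon\sqrt{K\lambda},\qquad B=\frac{T}{MD}.$$
Note that $\lambda>8$, $\eta\le1/4$ and $\eta\alpha^2T\le D/4$.

**Building block: cells.** A *cell* is a nonempty set $V\subseteq\mathcal G$. Its prediction is
$$h_V(z)=\sup\big\{s\in[0,1]:\dim\{g\in V:g(z)\ge s\}=\dim V\big\}.$$
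For an item $z$ and a finite set of items $S$, let
$$V_z^{\pm}=\{g\in V:\pm(g(z)-h_V(z))\ge3\alpha\},\qquad V[S]=\{g\in V:|g-h_V|<3\alpha\text{ on }S\}.$$
Call $V$ *stable* if $\dim V[S]=\dim V$ whenever $|S|\le T$. For each unstable $V$, fix a set $S_V$ of at most $T$ items that violates this condition. For stable $V$, put $S_V=\emptyset$.

The *children of $V$ along $S$* are the nonempty sets among the following: $V_z^\pm$ for $z\in S\cup S_V$, and also $V[S_V]$ if $V$ is unstable. Let $\mathrm{Desc}(V,S)$ consist of $V$ and all cells reached by repeatedly taking children along $S$. For a set $U$ of rounds, $\mathrm{Desc}(V,U)$ means $\mathrm{Desc}(V,\{z_t:t\in U\})$.

Stability ensures that a party can approximate a cell's predictions on its own items, even if the cell was created from items that the party has never seen (Lemma 1(d)).

**Communication criterion.** The algorithm runs in epochs. During an epoch, all parties hold the same finitely supported distribution $\pi$ on cells. For a set $U$ of rounds, define
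$$L_U(W)=\sum_{t\in U}(h_W(z_t)-r_t)^2,\qquad w_U(W)=\sum_{V:\,W\in\mathrm{Desc}(V,U)}\pi(V)\,\kappa^{\dim V-\dim W}.$$
The cells *refuted* by $U$ are
$$\mathcal R_U=\Big\{V\in\operatorname{supp}\pi:\ e^{-\eta L_U(V)}\le\delta^2\sum_W w_U(W)e^{-\eta L_U(W)}\Big\}.$$
A party holding the observations in $U$ raises an *alarm* if $\pi(\mathcal R_U)>1/4$.

**Exploration.** Let $\hat g(z)$ be the lower median of $h_V(z)$ for $V\sim\pi$. In round $t$, let $\hat a$ maximize $\hat g(z_{t,a})$, and put $\hat\gamma_a=\hat g(z_{t,\hat a})-\hat g(z_{t,a})$. A client with *boldness* $\beta\ge1$ plays
$$p_t(a)=\frac1K\min\Big\{1,\frac{\beta\Delta}{\hat\gamma_a}\Big\}\quad(a\ne\hat a),\tag{1}$$
where the minimum is 1 if $\hat\gamma_a=0$. The remaining probability, which is at least $1/K$, goes to $\hat a$.

---

**Algorithm 1: FedBold.** Start with $\pi$ concentrated on the cell $\mathcal G$. In each epoch:

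1. Each client $i$ draws a fresh, independent $\beta_i\in[1,M]$ with $\mathbb P(\beta_i\ge b)=1/b$ for $1\le b\le M$. Each of its rounds has *load* $\beta_i$. The server's set $U_0$ and the clients' sets $U_1,\dots,U_M$ start empty.
2. In each round $t$, with $i=i_t$:
   - Client $i$ plays according to (1) with $\beta=\beta_i$, and adds $t$ to $U_i$.
   - If its unreported rounds have total load at least $B$, it *reports* their items and rewards. The server adds these rounds to $U_0$. They also stay in $U_i$.
   - Each party whose set changed runs the alarm test. A client that raises an alarm tells the server.
   - The epoch ends if there is an alarm, if $U_0$ has load at least $MB$, or if $t=T$.
3. The server collects the observations from the epoch's set of rounds $E$, and broadcasts
$$\pi^{\rm new}(W)\ \propto\ w_E(W)\,e^{-\eta L_E(W)}\,\mathbf 1\{W\text{ is stable}\}.$$

---

The mean boldness is only $1+\ln M$, so the extra exploration is cheap. If the errors of $\hat g$ fall on a few clients, one of them is likely to be bold enough to collect strong evidence alone. If the errors are spread over many clients, the boldest of them send enough evidence to the server. Lemma 3 makes this precise.

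## 5 Performance Analysis

**Theorem 1.** *For every class $\mathcal G$ and every $\alpha>0$ with $D_\alpha<\infty$, there is a protocol that satisfies, on every instance,*
$$R_T=O\Big(\sqrt K\,\big(\alpha T+\sqrt{D_\alpha T}\big)\log^{5/2}(KMT)\Big),\qquad C_T=O\big(MD_\alpha\log(KMT)\big).$$
*The constants are universal. For $1\le D_\alpha\le T$, the protocol is FedBold.*

*Remark 1.* For a finite class, $\alpha=1/T$ gives regret $\tilde O(\sqrt{KT\log|\mathcal G|})$. This matches the centralized lower bound of Agarwal et al. (2012) up to logarithms, so the factor $\sqrt K$ cannot be removed in general.

*Remark 2.* For linear rewards and fixed $K$, the regret is $\tilde O(\sqrt{dT})$ with $\tilde O(dM)$ exchanges. The synchronous bound of Fan et al. (2023) is $\tilde O(d^{3/2}M^{3/2})$. Their regret has a better dependence on $K$, which uses linearity. For $s$-sparse rewards, Theorem 1 gives regret $\tilde O(\sqrt{KsT})$ with $\tilde O(sM)$ exchanges.

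**Communication cost analysis of FedBold.** An epoch has at most $M$ reports, because each has load at least $B$. With the alarm, the collection and the broadcast, it costs at most $4M$ exchanges. An alarm discredits a quarter of the mass of $\pi$, and a potential argument allows only $O(D\lambda)$ alarms. An epoch that ends because of its load typically lasts $\Omega(T/(D\lambda))$ rounds. Hence there are $O(D\lambda)$ epochs. Appendix B gives the complete proof of both bounds.

## 6 The Optimal Trade-off

### 6.1 Lower Bound

The lower bound uses two assumptions.

- **(A1) Star shape.** For some $g_0\in\mathcal G$, we have $(1-\rho)g_0+\rho g\in\mathcal G$ for all $g\in\mathcal G$ and $\rho\in[0,1]$.
- **(A2) Reference items.** For each $s\in[0,1]$, there is an item on which every $g\in\mathcal G$ equals $s$.

All convex classes satisfy (A1), and so do sparse linear classes. A reference item is an outside option of known value. Adding such items to a class affects neither $D_\alpha$ nor (A1). Some assumption of this kind is needed: increasing functions on $[0,1]$ have infinite dimension at small scales, yet the largest item is always best.

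Let $\Lambda=10\log_2^2(2T)$.

**Theorem 2.** *Assume (A1) and (A2). Let $1/T\le\alpha\le1/2$, let $n$ be an integer with $1\le n\le\lceil D_\alpha/\Lambda\rceil$, and let the clients arrive in round-robin order.*

*(a) If $n\le T$, every protocol has $R_T\ge\frac1{120}\min\{\alpha T,\sqrt{nT}\}$ on some instance.*

*(b) If $n\le T/M$, every protocol with $C_T\le Mn/6$ on all instances has $R_T\ge\frac1{120}\min\{\alpha T,\sqrt{MnT}\}$ on some instance.*

### 6.2 Characterization

Suppose that $M$ divides $T$ and that each client is active $T/M$ times, in any order. Let $R^*(m)$ be the minimax regret among protocols with $C_T\le Mm$ on all instances. Define
$$\Psi(n,m)=\inf_{\alpha>0:\ D_\alpha\le m}\Big(\alpha+\sqrt{D_\alpha/n}\Big),\qquad \Phi(m)=\min\big\{\Psi(T,m),\ \Psi(T/M,\infty)\big\}.$$
The first term in $\Phi$ corresponds to pooling the data at a scale that the budget allows. The second corresponds to working alone.

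**Theorem 3.** *Let $\ell=\log_2(2KT)$. There is a universal constant $c$ such that, for every class satisfying (A1) and (A2) and every $0\le m\le T/(6M)$,*
$$\frac{T}{c\ell}\,\Phi(c\ell^2m)-1\ \le\ R^*(m)\ \le\ c\sqrt K\,\ell^{5/2}\,T\,\Phi\Big(\frac m{c\ell}\Big).$$

Both theorems are proved in Appendix C.

*Remark 3.* The range of $m$ is complete up to a constant factor, since two exchanges per round simulate any centralized algorithm.

*Remark 4.* If $D_\alpha\asymp\alpha^{-p}$, then for $m\ge1$,
$$\Phi(m)\asymp\min\Big\{(M/T)^{1/(p+2)},\ \ T^{-1/(p+2)}+m^{-1/p}\Big\}.$$
Up to logarithms, communication does not help below $(T/M)^{p/(p+2)}$ exchanges per client. Regret then falls as $Tm^{-1/p}$, and reaches the centralized rate at $m=T^{p/(p+2)}$. This covers Lipschitz rewards and, with $p=2$, dimension-free linear rewards.

## 7 Limits of the Framework

FedBold lets the server contact idle clients, and it needs menus that do not react to boldness. The asynchronous algorithms of He et al. (2022) and Fan et al. (2023) show that the first requirement can be dropped for linear rewards. For general classes, neither can be dropped.

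Let $T=Mn^2$ and $K=2$, with round-robin arrivals and Bernoulli rewards. The items are $1,\dots,n$ and a reference item of value $1/2$. Let $g_0=1/4$ on $[n]$, and let $g_j$ agree with $g_0$ except that $g_j(j)=3/4$. For $\mathcal G=\{g_0,\dots,g_n\}$ we have $D_\alpha\le1$ at every scale, because a right turn leaves only one function. Theorem 1 thus gives regret $\tilde O(\sqrt T)$ with $O(M\log(2T))$ exchanges.

**Theorem 4.** *Suppose a protocol for this class has $R_T\le\sqrt{MT}/16$ on all instances of the relevant model.*

*(a) If only clients may open exchanges, then $C_T>\sqrt{MT}/4$ on some oblivious instance.*

*(b) If a client's menus may depend on its past actions, then $C_T>\sqrt{T/M}/16$ on some instance, even when either side may open exchanges.*

In both models, SquareCB (Foster and Rakhlin, 2020) has regret $\tilde O(\sqrt T)$ when run centrally and $\tilde O(\sqrt{MT})$ when run separately by each client. Below the stated budgets, cooperation therefore gains at most logarithmic factors. The proof is in Appendix D.

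## 8 Conclusion

For a fixed number of oblivious adversarial actions, the sequential fat-shattering dimension determines the regret–communication trade-off of every star-shaped class with reference items, up to logarithms. The upper bound holds for all classes. Two questions remain. The bounds differ by $\sqrt K$, and the correct dependence on $K$ varies with the class. It is also open which classes admit the same trade-off with short messages and efficient computation.

## Appendix A. Supporting Lemmas

We use the following consequence of convexity. For a random variable $y\in[0,1]$,
$$\mathbb E e^{-y}\le1-(1-e^{-1})\mathbb Ey\le e^{-\mathbb Ey/2}.\tag{2}$$

**Lemma 1 (cells).** *Let $V$ be a cell and let $|S|\le T$.*

*(a) The sets $V_z^\pm$, and all children of $V$, have dimension less than $\dim V$.*

*(b) For $0<x\le1/(10T)$, we have $\sum_{W\in\mathrm{Desc}(V,S)}x^{\dim V-\dim W}\le1+10Tx$.*

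*(c) Each $g\in V$ lies in a stable $W\in\mathrm{Desc}(V,S)$ with $|g-h_W|<3\alpha$ on $S$.*

*(d) For each stable cell $W'\subseteq V$, some $W\in\mathrm{Desc}(V,S)$ has $\dim W\ge\dim W'$ and $|h_W-h_{W'}|<6\alpha$ on $S$.*

*Proof.* (a) The claim for $V_z^+$ follows from the definition of $h_V$. That definition also shows that $\{g\in V:g(z)\ge h_V(z)-\alpha\}$ has dimension $\dim V$. If $V_z^-$ had this dimension too, we could join their trees under the root $(z,h_V(z)-2\alpha)$. Then $V$ would shatter a tree of depth $\dim V+1$, which is impossible. For unstable $V$, the set $V[S_V]$ has smaller dimension by the choice of $S_V$.

(b) A cell has at most $4T+1\le5T$ children, and each step lowers the dimension. So the sum is at most $\sum_{j\ge0}(5Tx)^j\le1+10Tx$.

(c) Starting at $V$, move to a child containing $g$ for as long as one exists. By (a), this stops at some $W$. An unstable cell is the union of its children, so $W$ is stable. Also $g\notin W_z^\pm$ for every $z\in S$, which gives the accuracy claim.

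(d) By stability, $C=W'[S]$ has dimension $\dim W'$ and so is nonempty. Starting at $V$, move to a child containing all of $C$ for as long as one exists. The final cell $W$ has $\dim W\ge\dim C$. If $\pm(h_{W'}(z)-h_W(z))\ge6\alpha$ for some $z\in S$, then $C\subseteq W_z^\pm$, and we would not have stopped. ∎

For a round $t$, write $e_a=|\hat g(z_{t,a})-g^*(z_{t,a})|$ and define
$$\mathrm{reg}_t=\max_a g^*(z_{t,a})-\sum_a p_t(a)g^*(z_{t,a}),\qquad v_t=\sum_a p_t(a)e_a^2,$$
$$u_t=\max\big\{e_a/\Delta:\ e_a>\max\{\Delta,\hat\gamma_a\}\big\},$$
with $u_t=0$ if no action qualifies. Thus $u_t\in\{0\}\cup(1,\infty)$. It depends on $\hat g$, $g^*$ and the menu, but not on boldness.

**Lemma 2 (one round).** *If the active client has boldness $\beta$, then*
$$\mathrm{reg}_t\le\Delta(4\beta+2u_t),\qquad v_t\ge\frac{\Delta^2}{K}\,u_t\min\{u_t,\beta\}.$$

*Proof.* Every action satisfies $e_a\le\hat\gamma_a+\Delta(1+u_t)$. If $a^*$ is optimal, the true gap of $a$ is therefore at most
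$$\hat\gamma_a-\hat\gamma_{a^*}+e_a+e_{a^*}\le2\hat\gamma_a+2\Delta(1+u_t).$$
By (1), $\sum_a p_t(a)\hat\gamma_a\le\beta\Delta$. The first bound follows since $\beta\ge1$.

If $u_t>0$, the action attaining it has $\hat\gamma_a<e_a=u_t\Delta$. It is played with probability at least $K^{-1}\min\{1,\beta/u_t\}$, which gives the second bound. ∎

**Lemma 3 (boldness concentrates evidence).** *Fix at most $T$ rounds, their active clients, and numbers $u_t\in\{0\}\cup[1,\infty)$. Draw the $\beta_i$ and form $U_0,\dots,U_M$ as in Algorithm 1, without ending the epoch. Let $I(U)=\sum_{t\in U}u_t\min\{u_t,\beta_{i_t}\}$. With probability at least $1-\delta$,*
$$\sum_t u_t\le MB(1+\ln T)+3(\lambda+1)\max_{0\le j\le M}I(U_j).$$

*Proof.* Define the deterministic number
$$\theta=\frac{\sum_t u_t-MB(1+\ln T)}{3(\lambda+1)}.$$
We may assume $\theta>0$, and must show that $\mathbb P(\max_jI(U_j)<\theta)\le\delta$.

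For $i\ge1$, let $\phi_i(b)=\sum_{t\in U_i}u_t\min\{u_t,b\}$. This function is deterministic, continuous and nondecreasing, and $I(U_i)=\phi_i(\beta_i)$. If some $\phi_i(1)\ge\theta$, we are done. Otherwise let $b_i=\max\{b\in[1,M]:\phi_i(b)\le\theta\}$.

Consider a round $t$ that is the $k$-th from last among the rounds of its client $i$. Call it *recent* if $ku_t<B$. If it is not recent, call it *large* when $u_t>b_i$ and *medium* otherwise. The *mass* of a set of rounds is its sum of $u_t$. Recent rounds have mass at most $M\sum_{k\le T}B/k\le MB(1+\ln T)$. So at least one of the following cases holds.

*Case 1: large rounds have mass at least $(\lambda+1)\theta$.* The large rounds of client $i$ have mass at most $\phi_i(b_i)/b_i\le\theta/b_i$. Hence $\sum_i1/b_i\ge\lambda+1$, and so $\sum_{i:b_i<M}1/b_i\ge\lambda$. If $b_i<M$, then $\phi_i(b_i)=\theta$, and $\beta_i\ge b_i$ implies $I(U_i)\ge\theta$. The probability that this happens for no such client is
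$$\prod_{i:b_i<M}(1-1/b_i)\le e^{-\lambda}=\delta.$$

*Case 2: medium rounds have mass at least $2(\lambda+1)\theta$.* Let $J_i$ be the sum of $u_t^2\mathbf 1\{\beta_i\ge u_t\}$ over the medium rounds of client $i$. These variables are independent, and $0\le J_i\le\phi_i(b_i)\le\theta$. Medium rounds have $1\le u_t\le M$, so $\sum_i\mathbb EJ_i$ equals their mass.

If a medium round has $\beta_i\ge u_t$, then $k\beta_i\ge B$. That round has therefore been reported, because a client's unreported load is less than $B$ after every round. Thus $I(U_0)\ge\sum_iJ_i$. By Markov's inequality and (2),
$$\mathbb P\Big(\sum_iJ_i<\theta\Big)\le e\cdot\mathbb E e^{-\sum_iJ_i/\theta}\le e\cdot e^{-(\lambda+1)}=\delta.\qquad∎$$

## Appendix B. Supporting Lemmas and Proofs for FedBold

For a set $U$ of rounds and a cell $W$, define
$$\mathrm{err}_U(W)=\sum_{t\in U}(h_W(z_t)-g^*(z_t))^2,\qquad X_U(W)=\exp\Big(-\eta L_U(W)+\eta\sum_{t\in U}(g^*(z_t)-r_t)^2\Big),$$
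$$Z_U=\sum_Ww_U(W)X_U(W),\qquad \bar Z_U=\sum_{W\text{ stable}}w_U(W)X_U(W).$$
A cell $V$ in the support of $\pi$ is refuted exactly when $X_U(V)\le\delta^2Z_U$.

A prediction with error $x$ has excess loss $x^2-2x\xi$, and $\mathbb Ee^{s(x^2-2x\xi)}\le e^{(s+2s^2)x^2}$ for all real $s$. Since $\eta\le1/4$, for fixed items and a fixed cell we get
$$\mathbb EX_U\le e^{-\eta\,\mathrm{err}_U/2},\qquad \mathbb EX_U^2\le1,\qquad \mathbb EX_U^{-1}\le e^{3\eta\,\mathrm{err}_U/2}.\tag{3}$$

### B.1 The good event

**Within an epoch.** Condition on the history before the epoch's first round $t_0$. Extend the epoch to round $T$ by ignoring its stopping rules. The extended run agrees with the real run until the real epoch ends. Its actions and reporting times do not depend on its rewards. Hence, given the boldness values and the actions, the noises remain independent and the sets $U_j$ are fixed.

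Fix $\tau\ge t_0$. Let $E=\{t_0,\dots,\tau\}$, and let $U$ be one of $U_0,\dots,U_M$ after round $\tau$. Each of the following statements fails with probability at most $\delta$.

- **(E1)** $\bar Z_E\le\delta^{-1}\sum_{W\text{ stable}}w_E(W)e^{-\eta\,\mathrm{err}_E(W)/2}$.
- **(E2)** $\sum_V\pi(V)X_U(V)e^{\eta\,\mathrm{err}_U(V)/2}\le\delta^{-1}$.
- **(E3)** $Z_U\ge\delta\sum_Ww_U(W)e^{-3\eta\,\mathrm{err}_U(W)/2}$.
- **(E4)** $\sum_{V\in\mathcal R_U}\pi(V)X_E(V)+\sum_W(w_E(W)-\pi(W))X_E(W)\le3\delta$.
- **(E5)** $\sum_{t\in U}v_t\le2\sum_{t\in U}(\hat g(z_t)-g^*(z_t))^2+2\lambda$.
- **(E6)** The conclusion of Lemma 3 holds for the rounds in $E$.

Statements (E1) and (E2) follow from (3) and Markov's inequality.

For (E3), let $F$ be the sum on its right side, and let $\nu$ be the distribution proportional to the summands. Jensen's inequality gives $F/Z_U\le\sum_W\nu(W)X_U(W)^{-1}e^{-3\eta\,\mathrm{err}_U(W)/2}$. This has mean at most 1 by (3), so Markov's inequality applies.

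For (E4), first average over the noise in $E\setminus U$. This bounds the mean of the first sum by $\delta^2\mathbb EZ_U$, which is at most $2\delta^2$ by Lemma 1(b). The second sum has nonnegative terms, and its mean is at most $10T\kappa\le\delta^2$ by the same lemma. Now apply Markov's inequality.

Statement (E5) follows from (2), applied to the independent action draws given the boldness values. Statement (E6) holds because the adversary is oblivious, so the numbers $u_t$ are fixed before boldness is drawn.

**Across epochs.** Let the real epochs be $E_1,\dots,E_N$, with distributions $\pi_1,\dots,\pi_N$ and final update $\pi_{N+1}$. We need three more statements, each failing with probability at most $\delta$.

First, consider sequences of cells $(W_t)_{t\le T}$ obtained from $\mathcal G$ by at most $D$ child steps along the set of all offered items. Each step is tagged with the round from which it applies. This family is fixed in advance and has at most $(1+5KT^2)^D\le e^{D\lambda}$ members. Applying (3) round by round and taking a union bound gives:

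- **(E7)** Every such sequence satisfies $-\sum_t\ln X_{\{t\}}(W_t)\le\frac{3\eta}2\sum_t\mathrm{err}_{\{t\}}(W_t)+(D+1)\lambda$.

Second, let $Y_e=\sum_V\pi_e(V)X_{E_e}(V)^2$. By (3) and optional stopping, its conditional mean at the start of epoch $e$ is at most 1. The products of the factors $(Y_e+3\delta)/(1+3\delta)$ therefore form a nonnegative supermartingale, which gives:

- **(E8)** $\prod_{e\le N}(Y_e+3\delta)\le(1+3\delta)^N/\delta$.

Third, let $A_e$ be the event that the first $\lfloor MB/(2\lambda)\rfloor$ rounds of extended epoch $e$, truncated at $T$, have total load less than $MB$. Since $\mathbb E\beta_i=1+\ln M\le\lambda$, this event has conditional probability at least $1/2$. So $\frac43\,2^{-\mathbf 1_{A_e}}$ has conditional mean at most 1, which gives:

- **(E9)** $N\ln(4/3)\le(\ln2)\sum_{e\le N}\mathbf 1_{A_e}+\lambda$.

Let $\mathcal E$ be the event that all these statements hold, for all epochs, times $\tau$ and parties. Then $\mathbb P(\mathcal E^c)\le15MT^2\delta\le1/T$.

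### B.2 The number of epochs

Write $P_e=-\ln\bar Z_{E_e}$.

**Lemma 4.** *On $\mathcal E$, we have $\sum_eP_e\le6D\lambda$ and $N=O(D\lambda)$.*

*Proof.* Put $V_1=\mathcal G$. By Lemma 1(c), choose a stable $V_{e+1}\in\mathrm{Desc}(V_e,E_e)$ that contains $g^*$ and predicts within $3\alpha$ of $g^*$ on the items played in $E_e$. The update rule gives
$$\pi_{e+1}(V_{e+1})\ge\pi_e(V_e)\,\kappa^{\dim V_e-\dim V_{e+1}}\,X_{E_e}(V_{e+1})\,e^{P_e}.$$
Multiply over $e$, using $\pi_1(V_1)=1$ and $\pi_{N+1}(V_{N+1})\le1$. The sequence $W_t=V_{e+1}$ for $t\in E_e$ is covered by (E7), since each child step lowers the dimension. Therefore
$$\sum_eP_e\le3D\lambda+\tfrac{27}2\eta\alpha^2T+(D+1)\lambda\le6D\lambda.$$

Let $U$ be any party's set at the end of epoch $e$. By (E4) and two applications of Cauchy–Schwarz,
$$\bar Z_{E_e}^2\le\Big(\sqrt{(1-\pi_e(\mathcal R_U))Y_e}+3\delta\Big)^2\le\big(1-\pi_e(\mathcal R_U)+3\delta\big)(Y_e+3\delta).$$
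The first factor on the right is always at most $1+4\delta$. It is at most $\frac34(1+4\delta)$ if $U$ raised an alarm. If $N_a$ epochs end with an alarm, then (E8) yields
$$e^{-12D\lambda}\le(3/4)^{N_a}(1+4\delta)^{2T}/\delta.$$
Hence $N_a=O(D\lambda)$.

If $A_e$ holds and epoch $e$ ends because of its load, it lasts more than $MB/(2\lambda)=T/(2D\lambda)$ rounds. So $\sum_e\mathbf 1_{A_e}\le N_a+2D\lambda+1$. Now apply (E9). ∎

### B.3 The error held by one party

**Lemma 5.** *On $\mathcal E$, let $U$ be any party's set just before the last round of epoch $e$. Then*
$$\sum_{t\in U}v_t\le Q_e:=2\lambda+\frac{12}{\eta}(11\lambda+6P_e)+1296\,\alpha^2|E_e|.$$

*Proof.* Write $E=E_e$ and $\pi=\pi_e$. By (E1) and Lemma 1(b), $\bar Z_E\le2/\delta$, so $Q_e\ge0$. We may therefore assume that $U$ is nonempty.

*Step 1: compare local and pooled evidence.* For $V\in\operatorname{supp}\pi$, let
$$\mu_V=\max_{W'\in\mathrm{Desc}(V,E),\ W'\text{ stable}}\kappa^{(\dim V-\dim W')/2}\,e^{-\eta\,\mathrm{err}_E(W')/2}.$$
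By (E1) and Lemma 1(b) with $x=\sqrt\kappa$,
$$\bar Z_E\le\frac2\delta\sum_V\pi(V)\mu_V.$$
Apply Lemma 1(d) to the maximizing $W'$. It gives $W\in\mathrm{Desc}(V,U)$ with $\dim W\ge\dim W'$ and $\mathrm{err}_U(W)\le2\,\mathrm{err}_E(W')+72\alpha^2|E|$. Consequently,
$$\kappa^{\dim V-\dim W}e^{-3\eta\,\mathrm{err}_U(W)/2}\ge\mu_V^6\,e^{-108\eta\alpha^2|E|}.$$
Average over $V$. By (E3) and Jensen's inequality,
$$Z_U\ge\delta\,(\delta\bar Z_E/2)^6\,e^{-108\eta\alpha^2|E|}.\tag{4}$$

*Step 2: use the absence of an alarm.* The set $U$ was tested and did not end the epoch. So the set $G$ of unrefuted cells has $\pi(G)\ge3/4$. On $G$ we have $X_U(V)>\delta^2Z_U$, and (E2) gives
$$\sum_{V\in G}\pi(V)e^{\eta\,\mathrm{err}_U(V)/2}\le\frac1{\delta^3Z_U}.$$
Let $\pi_G$ be $\pi$ conditioned on $G$. By Jensen's inequality, (4), and $6\ln2+\ln(4/3)\le\lambda$,
$$\frac\eta2\sum_V\pi_G(V)\,\mathrm{err}_U(V)\le11\lambda+6P_e+108\eta\alpha^2|E|.\tag{5}$$

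*Step 3: pass to the median.* Fix an item $z$. The cells with $|h_V(z)-g^*(z)|\ge|\hat g(z)-g^*(z)|$ have $\pi$-mass at least $1/2$. Their $\pi_G$-mass is therefore at least $1/3$, and
$$(\hat g(z)-g^*(z))^2\le3\sum_V\pi_G(V)(h_V(z)-g^*(z))^2.$$
Sum over the rounds in $U$, then apply (5) and (E5). ∎

### B.4 Proof of Theorem 1

If $D=0$, Lemma 1(a) shows that $|h_{\mathcal G}-g^*|<3\alpha$ everywhere. Greedy play then has regret at most $6\alpha T$ with no communication. If $D>T$, the regret bound holds for any protocol, including one that never communicates. Assume $1\le D\le T$ and run FedBold.

**Regret analysis.** Work on $\mathcal E$, and charge regret 1 to the last round of each epoch. Before that round, the reported load is less than $MB$ and each client's unreported load is less than $B$. Summing over the other rounds of epoch $e$ therefore gives $\sum_t\beta_{i_t}<2MB$. By (E6) and Lemmas 2 and 5, the same rounds satisfy
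$$\sum_tu_t\le MB(1+\ln T)+3(\lambda+1)KQ_e/\Delta^2.$$
Lemma 4 and $1/\eta=4T\epsilon^2/D$ give $\sum_eQ_e=O(\lambda^2T\epsilon^2)$. Using Lemma 2 again, with $MB=T/D$ and $N=O(D\lambda)$, we obtain
$$\sum_{t=1}^T\mathrm{reg}_t=O\Big(D\lambda+\Delta\lambda^2T+\frac{K\lambda^3T\epsilon^2}{\Delta}\Big)=O\big(\sqrt K\,\epsilon T\lambda^{5/2}\big).$$
Here we used $D\le\sqrt{DT}\le\epsilon T$. Finally, $\epsilon T\le\alpha T+\sqrt{DT}$, and $\mathcal E^c$ contributes at most 1 to the expected regret.

**Communication cost analysis.** Each epoch costs at most $4M$ exchanges. There are $O(D\lambda)$ epochs on $\mathcal E$ and at most $T$ otherwise. Hence $C_T=O(MD\lambda)$. ∎

## Appendix C. Supporting Lemmas and Proofs for the Trade-off

A shattered tree is not yet a hard instance. Its margins may be much larger than $\alpha$, and the value at one node may reveal later turns. We first pass to a tree with almost exact values and comparable margins. Trees with exact values also appear in Attias et al. (2023). The coloring step below is a standard Ramsey argument for trees; see Alon et al. (2019).

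**Lemma 6.** *Assume (A1). Let $1/T\le\alpha\le1/2$, $1\le n\le\min\{T,\lceil D_\alpha/\Lambda\rceil\}$ and $0<\gamma\le\alpha/2$. There is a complete binary tree of depth $n$, with labels $z_v\in\mathcal Z$, $s_v\in[0,1]$ and $\gamma_v\in[\gamma,2\gamma]$, that has the following property. For each path, with turns $\sigma_v\in\{-1,+1\}$, some $g\in\mathcal G$ satisfies*
$$|g(z_v)-(s_v+\sigma_v\gamma_v)|\le\frac{\gamma}{10T}\quad\text{at every node of the path.}$$

*Proof.* *Exact values.* Take a shattered tree of depth $H=\lfloor\Lambda(n-1)\rfloor+1\le D_\alpha$, with one function for each leaf. Round these functions down to multiples of $1/(20T^2)$. There are at most $q=21T^2$ rounded values. At any node, rounded values from opposite sides differ by at least $\alpha$.

An *exact tree* labels each node with an item and two rounded values $y^-,y^+$ such that $y^+-y^-\ge\alpha$. A set $A$ of the original leaves *realizes* it if the values along each path are taken by the rounded function of some member of $A$.

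Suppose $A$ lies in a subtree of height $k$ and realizes no exact tree of depth $l+1$. We claim that $|A|\le(1+kq)^l$. This is clear for $k=0$. For $k>0$, group the members of $A$ on each side of the subtree's root by their rounded value there. On at least one side, no group realizes depth $l$, since otherwise $A$ would realize depth $l+1$. If $l=0$, that side is empty and induction gives $|A|\le1$. If $l\ge1$, induction gives
$$|A|\le(1+(k-1)q)^l+q(1+(k-1)q)^{l-1}\le(1+kq)^l.$$
Taking all $2^H$ leaves, we obtain a realized exact tree of depth at least $H/\log_2(1+Hq)$. Since $H\le\Lambda T$ and $T\ge2$, the denominator is at most $10\log_2(2T)$.

*Comparable margins.* Color each node by $\lfloor\log_2((y^+-y^-)/\alpha)\rfloor$. There are at most $\log_2(2T)$ colors. An *embedded tree* of depth $r\ge1$ is a node together with an embedded tree of depth $r-1$ in each of its two subtrees; depth zero requires nothing. Let $r_c$ be the largest depth of an embedded tree whose nodes all have color $c$.

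We claim that $\sum_cr_c$ is at least the depth of the whole tree. Each $r_c$ is at least its value in either subtree. Let the root have color $c$. If the two subtrees have equal $r_c$, the root increases it by one. Otherwise, the whole tree has strictly larger $r_c$ than one of the subtrees. In both cases, the claim follows by induction.

Thus some color has an embedded tree of depth at least $H/\Lambda>n-1$, and hence one of depth $n$. It is again a realized exact tree, and its gaps $y^+-y^-$ lie in $[\Gamma,2\Gamma]$ for some $\Gamma\ge\alpha$.

*Shrinking.* Put $\rho=2\gamma/\Gamma\le1$. Replace each function $g$ by $(1-\rho)g_0+\rho g$, and each label $y_v^\pm$ by $(1-\rho)g_0(z_v)+\rho y_v^\pm$. Write the new labels as $s_v\pm\gamma_v$. Then $\gamma_v\in[\gamma,2\gamma]$, and the rounding error is at most $\rho/(20T^2)\le\gamma/(10T)$. ∎

**Proof of Theorem 2.** A single learner can simulate any protocol at no communication cost. So (a) follows from (b) with $M=1$. For (b), we compare each client with an isolated copy of itself, as in Wang et al. (2020) and He et al. (2022).

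Let $k=\lfloor T/(Mn)\rfloor$ and $\gamma=\min\{\alpha/2,1/(8\sqrt k)\}$. Draw a uniformly random path in the tree of Lemma 6, and let $g^*$ be its function. Use standard Gaussian noise. There are $n$ phases, each giving every client $k$ rounds. If $v$ is the $j$-th node of the path, every menu in phase $j$ consists of $z_v$ and $K-1$ copies of the reference item of value $s_v$. Any remaining rounds offer identical items. These menus are oblivious. A *mistake*, meaning a choice of the worse item, costs at least $0.9\gamma$.

Consider also an ideal model in which $z_v$ has mean exactly $s_v+\sigma_v\gamma_v$. The KL divergence between the real and ideal runs is at most $\frac T2(\gamma/(10T))^2$. By Pinsker's inequality and $\gamma\le1/8$, their total variation distance is at most $1/160$.

In the ideal model, the turn $\sigma_v$ of phase $j$ is uniform given $v$ and everything before the phase. Run a copy of client $i$ from its state at the start of the phase, with no exchanges. If it tries to open one, let it continue arbitrarily. It sees at most $k$ rewards whose means depend on $\sigma_v$, and the two possible means differ by at most $4\gamma$. The two laws of its view have KL divergence at most $8k\gamma^2\le1/8$, and thus total variation distance at most $1/4$. So the copy makes a mistake with probability at least $3/8$ in each round.

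Let $F_{ij}$ be the event that client $i$ takes part in an exchange during phase $j$. Outside this event, the client agrees with its copy. In the real model, each of its rounds in the phase is therefore a mistake with probability at least
$$\tfrac38-\tfrac2{160}-\mathbb P(F_{ij})\ge\tfrac13-\mathbb P(F_{ij}).$$
Since $\sum_{i,j}\mathbb P(F_{ij})\le Mn/6$ and $Mnk\ge T/2$, the regret averaged over paths is at least
$$0.9\gamma k\cdot\frac{Mn}6\ge\frac{3\gamma T}{40}\ge\frac1{120}\min\{\alpha T,\sqrt{MnT}\}.\qquad∎$$

**Proof of Theorem 3.** For the upper bound, Theorem 1 meets the budget whenever $D_\alpha\le m/(c\ell)$. This gives the first term of $\Phi$. For the second, each client runs the one-client protocol for $T/M$ rounds and acts as its own server.

For the lower bound, put $\alpha=\Phi(6\Lambda m)/2$. The dimension is zero at scales above $1/2$, so $\alpha\le1/4$. Since $\Phi$ is nonincreasing and $\Lambda=O(\ell^2)$, the claim is trivial when $\alpha<1/T$. Otherwise, it suffices to show that $R^*(m)\ge\alpha T/(120\sqrt\Lambda)$.

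If $D_\alpha\le6\Lambda m$, then $2\alpha\le\alpha+\sqrt{D_\alpha/T}$, so $D_\alpha\ge\alpha^2T$. Apply Theorem 2(a) with $n=\min\{T,\lceil D_\alpha/\Lambda\rceil\}\ge\alpha^2T/\Lambda$.

If $D_\alpha>6\Lambda m$, we use $2\alpha\le\Psi(T/M,\infty)$, which gives $D_\alpha\ge\alpha^2T/M$. Then $n=\min\{T/M,\lceil D_\alpha/\Lambda\rceil\}$ is at least $6m$ and at least $\alpha^2T/(M\Lambda)$. Apply Theorem 2(b). ∎

## Appendix D. Proof of Theorem 4

The instances are distributed versions of apple tasting (Helmbold et al., 2000). There are $n$ phases, each giving every client $n$ rounds. Note that $\sqrt{MT}=Mn$. Let $R^{(j)}$ be the regret under $g_j$, and let $C^{(0)}$ be the communication cost under $g_0$. Under $g_0$, the expected number of plays of non-reference items is $4R^{(0)}\le Mn/4$.

**(a)** Phase $j$ offers item $j$ and the reference item. Suppose that $C^{(0)}\le Mn/4$. Let $O_{ij}$ be the event that, during phase $j$, client $i$ neither plays item $j$ nor opens an exchange.

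The runs under $g_0$ and $g_j$ have the same law before phase $j$. Within the phase, client $i$ sees only reference rewards until $O_{ij}$ fails. So this event has the same probability under both functions. Under $g_0$,
$$\sum_{i,j}\mathbb P(O_{ij}^c)\le4R^{(0)}+C^{(0)}\le Mn/2.$$
Under $g_j$, client $i$ loses $n/4$ on $O_{ij}$. Hence
$$\frac1n\sum_{j=1}^nR^{(j)}\ge\frac14\sum_{i,j}\mathbb P(O_{ij})\ge\frac{Mn}8,$$
which contradicts the regret assumption.

**(b)** In phase $j$, each client is offered item $j$ and the reference item until it has played item $j$ once. For the rest of the phase, it is offered two reference items. Suppose that $C^{(0)}\le n/16$.

Let $\omega_j$ consist of the history before phase $j$, all random seeds, and the potential rewards of reference items. Its law is the same under $g_0$ and $g_j$. Given $\omega_j$, the phase is determined by $y\in\{0,1\}^M$, where $y_i$ is the reward that client $i$ would receive from item $j$.

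The set of $y$ for which the phase contains no exchange is a product set, possibly empty. Indeed, there is no exchange exactly when each party, run in isolation, opens none. The server's isolated run does not depend on $y$, and that of client $i$ depends only on $y_i$.

Call $\omega_j$ *silent* if this product set is all of $\{0,1\}^M$. If $\omega_j$ is not silent, some value of some coordinate forces an exchange. That value has probability at least $1/4$ under $g_0$. Therefore
$$\sum_j\mathbb P(\omega_j\text{ is not silent})\le4C^{(0)}\le n/4.$$

Let $N_j$ be the number of clients that play item $j$. When $\omega_j$ is silent, $N_j$ does not depend on $y$, because no client sees any coordinate of $y$ before it plays that item. Thus $(M-N_j)\mathbf 1\{\omega_j\text{ is silent}\}$ has the same mean under $g_0$ and $g_j$. Under $g_j$, each client that never plays item $j$ loses $n/4$. It follows that
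$$\frac1n\sum_{j=1}^nR^{(j)}\ge\frac14\sum_j\mathbb E_{g_0}\big[(M-N_j)\mathbf 1\{\omega_j\text{ is silent}\}\big]\ge\frac14\Big(Mn-\frac{Mn}4-4R^{(0)}\Big)\ge\frac{Mn}8.$$
This again contradicts the regret assumption. ∎
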